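# The Exact Price of Privacy in Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy of noisy gradient descent on strongly convex losses is now known exactly. We study the same question for all algorithms at once: how private can any algorithm be at a given accuracy? For $n$ records in dimension $d$, with $1\ll d\ll n$, we prove that there is a most private algorithm. Any method that locates the minimizer as accurately as noisy gradient descent has an $f$-DP curve that is asymptotically no better at any point. We then determine the optimal excess empirical risk under $\mu$-Gaussian DP, including its leading constant. For smooth $m$-strongly convex losses with gradient sensitivity $L$, it is $dL^2/(2mn^2\mu^2)$ in the worst case, and $L^2\operatorname{tr}(H^{-1})/(2n^2\mu^2)$ near any dataset with Hessian $H$. Noisy gradient descent run to stationarity and the exponential mechanism both miss these values. Adding one noise vector that persists across iterations attains them. The picture changes when $n\ll d$: there the Gaussian mechanism is strictly suboptimal for Gaussian DP, at every $\mu$. We also obtain exact constants for two problems without strong convexity.

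## 1 Introduction

Private optimization seeks a model that fits the training data while revealing little about any one record. The order of the best tradeoff between these goals has been known since the work of Bassily, Smith and Thakurta [BST14]. But a privacy budget is a fixed number, and a constant factor in it can separate a strong guarantee from an empty one. This has motivated a long effort to compute privacy exactly.

The natural language for that effort is $f$-DP [DRS22], which records the whole curve of Type I and Type II errors available to an attacker. Bok, Su and Altschuler [BSA24] computed this curve for the last iterate of noisy gradient descent on strongly convex losses. Gopi, Lee and Liu [GLL22] computed it for the exponential mechanism. In both cases it is Gaussian.

These results close the gap between an algorithm and its analysis. They leave open whether a different algorithm with the same accuracy could be more private. Lower bounds against all algorithms come from fingerprinting [BUV14, DSS+15, CWZ21], and they lose constants. Sharper results restrict the algorithm. Dong, Su and Zhang [DSZ21] showed that Gaussian noise is asymptotically optimal among additive noises obeying a central limit theorem; see also [WBP26] for additive noise. Nikolov and Tang [NT24] showed that it is nearly optimal among unbiased mean estimators.

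What is the exact tradeoff between privacy and accuracy, and which algorithm attains it? It is not clear that this question has a single answer. Privacy curves are only partially ordered, so the best algorithm could depend on which point of the curve one cares about. Related notions of universal optimality hold for one counting query [GRS09] and already fail for histograms [BN10].

### 1.1 Contribution

We answer this question for smooth strongly convex losses when $1\ll d\ll n$.

**A most private algorithm exists.** Among all algorithms that estimate the minimizer as accurately as noisy gradient descent, the Gaussian curve of [BSA24] is asymptotically the best at every point (Theorem 4.1). So one algorithm is optimal under every fixed $f$-DP constraint that it can meet, including $(\varepsilon,\delta)$-DP with $\delta>0$. The competing algorithms need not be unbiased, additive or efficient.

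**The exact excess risk.** For excess risk the optimal algorithm is different. The table lists worst-case expected excess risks under $\mu$-GDP, in units of $dL^2/(mn^2\mu^2)$ and up to $o(1)$. Here $\kappa$ is the condition number.

| Algorithm | Excess risk | Result |
|---|---|---|
| Noisy gradient descent, as $t\to\infty$ | at least $\sqrt\kappa/(1+\sqrt\kappa)$ | Proposition 4.2 |
| Exponential mechanism | $\sqrt\kappa/(1+\sqrt\kappa)$ | Proposition 5.1 |
| Gradient descent with persistent noise | $1/2$ | Theorem 4.4 |
| Every algorithm | at least $1/2$ | Theorem 4.4 |

The same algorithm is optimal, with the exact constant, near every dataset (Theorem 4.5). In this local sense noisy gradient descent can lose a factor of $\kappa$.

**A transition at $n\approx d$.** The condition $n\gg d$ reflects a real change. When $n\ll d$, discarding records at random strictly improves on the Gaussian mechanism for every $\mu$. We give upper and lower bounds in this regime whose constants agree as $\mu\to0$ and as $\mu\to\infty$ (Theorem 4.6).

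Without strong convexity our results are partial. We find the exact expected risk for linear losses on a ball (Theorem 4.7), and the exact high-confidence risk for all Lipschitz convex losses on any convex body (Theorem 5.2).

### 1.2 Techniques

The lower bound rests on *reflecting a record*. We fill part of the dataset with random linear losses and examine the gradient that remains at the algorithm's output. If there are many more records than dimensions, their projections onto this gradient look Gaussian, whatever the algorithm does. Reflecting one record preserves the law of the dataset and moves the gradient by a known vector. Together these facts control the attacker's test statistic under both hypotheses, which is what a bound on the full tradeoff curve requires.

The statistic is the inner product used in tracing attacks [DSS+15], and Gaussian projections of point clouds go back to [DF84]. What is new is combining them through reflection to get a lossless bound.

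The upper bound uses more familiar parts. It is a form of objective perturbation [CMS11, KST12], whose implementations by iterative solvers are studied in [INS+19, RKW23, WA26]. We avoid the usual Jacobian term by localizing [BST14] and using the small sensitivity of gradient differences [ABG+23]. The theorem of [BSA24] then pays for the remaining nonlinearity with a vanishing share of the budget.

### 1.3 Outline

§2 collects background and §3 presents the reflection argument. §4 states the optimal tradeoffs, §5 treats the exponential mechanism, and §6 lists what remains open. Proofs are in the Appendix.

## 2 Preliminaries

We write $a\ll b$ if $a/b\to0$. Unless stated otherwise, $m<M$, $L$ and $\mu$ are fixed and $d\to\infty$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The letter $C$ denotes universal constants.

### 2.1 Differential privacy

Two datasets are adjacent if they differ by replacing one record. The tradeoff function $T(P,Q)(\alpha)$ is the smallest Type II error of a test of $P$ against $Q$ with Type I error at most $\alpha$. It is convex and nonincreasing.

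**Definition 2.1** ([DRS22]). An algorithm $\mathcal A$ is *$f$-DP* if $T(\mathcal A(S),\mathcal A(S'))\ge f$ for all adjacent $S,S'$. It is *$\mu$-GDP* if this holds for $G(\mu)(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$.

We use three facts from [DRS22].

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $(\Delta/\sigma)$-GDP.
- Adaptively composing $\mu_j$-GDP algorithms is $(\sum_j\mu_j^2)^{1/2}$-GDP.
- A $\mu$-GDP algorithm is $k\mu$-GDP for datasets that differ in $k$ records.

The next lemma follows from Jensen's inequality, since $f$ is convex.

**Lemma 2.2.** Let $\mathcal A$ be $f$-DP and let $(S,S')$ be a random adjacent pair. Consider a test that may depend on the randomness generating the pair. If its average size is $\alpha$, then its average power is at most $1-f(\alpha)$.

### 2.2 Convex optimization

A dataset consists of losses $f_1,\dots,f_n$ from a known family. We write $F=\frac1n\sum_if_i$ and let $x^*$ be its minimizer. The *excess risk* of $x$ is $F(x)-F(x^*)$.

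A family has *gradient sensitivity* $L$ if $\|\nabla f(x)-\nabla f'(x)\|\le L$ for all members $f,f'$ and all $x$. We call a family *admissible* if its members are $m$-strongly convex and $M$-smooth, it has gradient sensitivity $L$, and it contains

$$\mathcal Q=\{x\mapsto\tfrac m2\|x\|^2-\langle z,x\rangle:\ \|z\|\le L/2\}.$$

The standard example is the family $\mathcal L$ of regularized losses $\frac m2\|x\|^2+\ell(x)$, where $\ell$ is convex, $(M-m)$-smooth and $(L/2)$-Lipschitz. Strong convexity gives

$$F(x)-F(x^*)\le\frac{\|\nabla F(x)\|^2}{2m},\qquad\|x-x^*\|\le\frac{\|\nabla F(x)\|}{m},\tag{2.1}$$

and both are equalities for datasets from $\mathcal Q$. Throughout,

$$\kappa=\frac Mm,\qquad\Delta=\frac Ln,\qquad\nu=\frac{L\sqrt d}{n\mu}.$$

Thus $\nu$ is the typical norm of the Gaussian noise needed to release one gradient of $F$ with $\mu$-GDP.

### 2.3 Private optimization algorithms

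For a closed convex set $\mathcal K$, the algorithm $\mathtt{NoisyGD}$ iterates

$$X_{j+1}=\Pi_{\mathcal K}\big[X_j-\eta(\nabla F(X_j)+Z_{j+1})\big],\qquad Z_{j+1}\sim\mathcal N(0,\sigma^2I),$$

and releases $X_t$. By default $\mathcal K=\mathbb R^d$ and $X_0=0$.

**Theorem 2.3** ([BSA24, Theorems 4.2 and C.5]). Consider $m$-strongly convex, $M$-smooth losses with gradient sensitivity $L$. Let $0<\eta\le2/(M+m)$ and $c=1-\eta m$. Then $\mathtt{NoisyGD}$ is $\mu$-GDP for every $t$ if

$$\sigma^2=\frac{1+c}{1-c}\cdot\frac{\Delta^2}{\mu^2}.$$

For $\mathcal K=\mathbb R^d$ this noise level is also necessary as $t\to\infty$.

We call $\mathtt{NoisyGD}$ with this noise level *calibrated*. If $X_0\in\mathcal K$, the sensitivity bound is needed only on $\mathcal K$, since one may precompose each update with $\Pi_{\mathcal K}$.

**Theorem 2.4** ([GLL22]). Let $U,U'$ be $a$-strongly convex on a convex set, with $U-U'$ being $b$-Lipschitz. Then the laws proportional to $e^{-U}$ and $e^{-U'}$ on that set have tradeoff function at least $G(b/\sqrt a)$.

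## 3 Reflected records for $f$-DP

### 3.1 Previous lower bounds, via fingerprinting

A fingerprinting argument draws a parameter from a prior and draws the records around it. It shows that an accurate output must correlate with the records on average. This controls the *mean* of a test statistic when a record is present.

A mean does not determine a tradeoff function. The algorithm remains free to reshape the statistic's distribution, and Theorem 4.6 shows that this freedom is useful when $n\ll d$. An exact bound must explain why the freedom disappears when $n\gg d$.

### 3.2 Exact lower bounds, via reflection

Let $V\subseteq\mathbb R^d$ be a subspace of dimension $k$, and let $u_1,\dots,u_N$ be independent uniform unit vectors in $V$. Let $S$ be the random dataset with

$$f_i=f_0-\tfrac L2\langle u_i,\cdot\rangle\qquad(1\le i\le N).\tag{3.1}$$

Here $f_0$ and the remaining losses $f_{N+1},\dots,f_n$ are arbitrary fixed differentiable functions. The *residual* of an algorithm $\mathcal A$ is $W=\Pi_V\nabla F(\mathcal A(S))$.

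Two observations drive the argument.

1. If $N\gg k$, then for *every* direction the rescaled projections of $u_1,\dots,u_N$ have a nearly standard normal histogram. This includes the direction of $W$, however $W$ depends on the data.
2. Replacing $u_i$ by $-u_i$ gives an adjacent dataset with the same law, and it shifts every gradient by $\Delta u_i$.

The attacker therefore sees a standard normal variable under one hypothesis, and a normal variable shifted by about $\Delta\sqrt k/\|W\|$ under the other.

**Theorem 3.1.** Let $\mathcal A$ be $f$-DP on the datasets (3.1), and put $\epsilon=C(\sqrt{k/N}+1/k)$. For every $|s|<\sqrt k$,

$$\mathbb E\,\Phi\!\left(\frac{(\sqrt k-|s|)\Delta}{\|W\|}-s\right)\le1-f\big(\min\{1,\Phi(-s)+\epsilon\}\big)+\epsilon.$$

When $W=0$ the integrand is read as $1$. The theorem uses no convexity. It has the following two consequences, both uniform in the fixed losses.

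**Corollary 3.2.** Suppose that $1\ll k\ll N$.

(a) If $\mathcal A$ is $f_k$-DP and $\|W\|\le(1+o(1))\Delta\sqrt k/\mu$ with probability $1-o(1)$, then $\limsup f_k(\alpha)\le G(\mu)(\alpha)$ for all $\alpha\in(0,1)$.

(b) If $\mathcal A$ is $\mu$-GDP, then $\mathbb P\big(\|W\|\le(1-\delta)\Delta\sqrt k/\mu\big)\to0$ for every $\delta\in(0,1)$.

By (b), a GDP algorithm cannot beat Gaussian noise by a constant factor even with small constant probability.

## 4 Optimal accuracy for private optimization algorithms

### 4.1 Noisy gradient descent

We begin with the distance to the minimizer. Say that an algorithm *has error $r$* if $\sup_S\mathbb P(\|\mathcal A(S)-x^*\|>r)\to0$.

**Theorem 4.1.** Consider an admissible family and $1\ll d\ll n$.

(a) Calibrated $\mathtt{NoisyGD}$, run long enough, is $\mu$-GDP and has error $(1+o(1))\nu/m$.

(b) If an $f_d$-DP algorithm has error $(1+o(1))\nu/m$, then

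$$\limsup_{d\to\infty}f_d(\alpha)\le G(\mu)(\alpha)\qquad\text{for every }\alpha\in(0,1).$$

For example, fix $\varepsilon\ge0$ and $\delta\in(0,1)$. The optimal error under $(\varepsilon,\delta)$-DP is then $(1+o(1))\nu/m$, where $\mu$ is the largest parameter for which $\mu$-GDP implies $(\varepsilon,\delta)$-DP. By [BW18], this $\mu$ solves

$$\delta=\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\Phi(-\varepsilon/\mu-\mu/2).$$

For excess risk, Corollary 3.2 gives the lower bound $(1-o(1))\nu^2/(2m)$. Noisy gradient descent does not reach it.

**Proposition 4.2.** Suppose that $n\gg\sqrt d$. There is a dataset from $\mathcal L$ on which the stationary law of calibrated $\mathtt{NoisyGD}$ has, for every $0<\eta\le2/(M+m)$, expected excess risk at least

$$\left(\frac{\sqrt\kappa}{1+\sqrt\kappa}-o(1)\right)\frac{\nu^2}m.$$

### 4.2 Gradient descent with persistent noise

Independent noise costs as much risk in a steep direction as in a flat one, although steep directions are less sensitive to the data. Noise that stays fixed across iterations adapts to the curvature automatically.

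Put $\epsilon=(\nu/L)^{1/5}$. The algorithm $\mathtt{PersistentGD}$ has three steps.

1. Run $\mathtt{NoisyGD}$, calibrated to $\epsilon\mu$, to obtain $\hat x$. Let $\mathcal K$ be the ball of radius $\rho=\epsilon^2L/m$ around $\hat x$.
2. Draw one vector $Z\sim\mathcal N\big(0,\frac{\Delta^2}{(1-2\epsilon^2)\mu^2}I\big)$.
3. Run $\mathtt{NoisyGD}$ on $\mathcal K$ from $\hat x$, adding $Z$ to every gradient. Calibrate its fresh noise to $\epsilon\mu$ and to gradient sensitivity $2M\rho$. Release the last iterate $X$.

Both runs use $\eta=1/M$ and $\lceil\kappa\log(L/\nu)\rceil$ iterations.

**Theorem 4.3.** Consider an admissible family and any $d,n,\mu$ with $\nu\le L/32$. Then $\mathtt{PersistentGD}$ is $\mu$-GDP, and on every dataset

$$\mathbb E\|\nabla F(X)+Z\|^2\le C\kappa^4\epsilon^2\nu^2.$$

Together with Corollary 3.2, this determines the minimax risk.

**Theorem 4.4.** For every admissible family and $1\ll d\ll n$,

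$$\inf_{\mathcal A\ \mu\text{-GDP}}\ \sup_S\ \mathbb E\big[F(\mathcal A(S))-F(x^*)\big]=(1+o(1))\,\frac{dL^2}{2mn^2\mu^2},$$

and $\mathtt{PersistentGD}$ attains this value.

The constant does not depend on $\kappa$. The result also extends beyond the worst case. In the spirit of instance optimality [AD20], we now let the competing algorithm know all but a vanishing fraction of the records in advance.

**Theorem 4.5.** Consider the losses in $\mathcal L$ whose Hessians are $\Lambda$-Lipschitz in operator norm, with $\Lambda$ fixed. Let $1\ll d\ll N\ll n$. Let $S^\circ$ be any dataset, and let $H$ be the Hessian of its objective at the minimizer. Then

$$\inf_{\mathcal A\ \mu\text{-GDP}}\ \sup_{S}\ \mathbb E\big[F(\mathcal A(S))-F(x^*)\big]=(1+o(1))\,\frac{L^2\operatorname{tr}(H^{-1})}{2n^2\mu^2},$$

where $S$ ranges over the datasets that differ from $S^\circ$ in at most $N$ records. $\mathtt{PersistentGD}$ attains this value without knowing $S^\circ$ or $H$.

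For comparison, take a quadratic objective with Hessian eigenvalues $h_i$. The stationary excess risk of calibrated $\mathtt{NoisyGD}$ is $\sum_i\eta\sigma^2/(2(2-\eta h_i))\ge\nu^2/(2m)$. When $H=MI$, this is at least $\kappa$ times the optimum.

### 4.3 Fewer records than parameters

Say that an algorithm *has residual $r$* if $\sup_S\mathbb P(\|\nabla F(\mathcal A(S))\|>r)\to0$. For $1\ll d\ll n$, the optimal residual is $(1+o(1))\nu$, by Corollary 3.2 and Theorem 4.3. For $n\ll d$ it is strictly smaller.

**Theorem 4.6.** Consider the family $\mathcal L$ and $\sqrt d\ll n\ll d$.

(a) Every $\mu$-GDP algorithm with residual $r$ satisfies $r\ge(1-o(1))\,\nu/(2\Phi(\mu/2))$.

(b) For every $\mu>0$, some $\mu$-GDP algorithm has residual $(\theta(\mu)+o(1))\nu$, where $\theta(\mu)<1$. Moreover $\theta(\mu)\to1/2$ as $\mu\to\infty$.

The algorithm in (b) drops each record independently before adding Gaussian noise. The resulting sampling error has order $1/\sqrt n$, which is negligible next to $\nu$ exactly when $n\ll d$.

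### 4.4 Linear losses on a ball

The reflection bound also applies without strong convexity.

**Theorem 4.7.** Consider losses $-\langle z,\cdot\rangle$ with $\|z\|\le L/2$, on the ball of radius $R$. For $1\ll d\ll n$, the minimax expected excess risk under $\mu$-GDP is

$$\left(\Big(\tfrac{\sqrt5-1}{2}\Big)^{5/2}+o(1)\right)R\nu\approx0.3003\,R\nu.$$

## 5 Accuracy of the exponential mechanism

### 5.1 Strongly log-concave targets

By Theorem 2.4, sampling from the law proportional to $e^{-\beta F}$ is $\mu$-GDP for $\beta=m\mu^2/\Delta^2$. The family $\mathcal Q$ shows that no larger $\beta$ is allowed. The usual bound on the expected excess risk is $d/\beta=\nu^2/m$ [GLL22]. The exact value is as follows.

**Proposition 5.1.** Suppose that $n\gg\sqrt d$. The worst-case expected excess risk of this mechanism over $\mathcal L$ is

$$\left(\frac{\sqrt\kappa}{1+\sqrt\kappa}+o(1)\right)\frac{\nu^2}m.$$

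So the exponential mechanism is strictly suboptimal for every $\kappa>1$.

### 5.2 Log-concave targets

The regularized exponential mechanism is exactly optimal in another sense: when the guarantee must hold with very high probability. This needs neither smoothness nor strong convexity.

**Theorem 5.2.** Fix $d$ and a convex body $\mathcal K\subset\mathbb R^d$ whose smallest enclosing ball has radius $R$. Consider all convex $(L/2)$-Lipschitz losses on $\mathcal K$. Let $\gamma\to0$ with $n\gg\sqrt{\log(1/\gamma)}$. The smallest excess risk that a $\mu$-GDP algorithm can guarantee with probability $1-\gamma$ on every dataset is

$$(1+o(1))\,\frac{RL\sqrt{2\log(1/\gamma)}}{n\mu},$$

and the regularized exponential mechanism attains it.

## 6 Discussion

We have not determined the constant for the expected risk of general nonsmooth losses. For $1\ll d\ll n$, it lies between $1/2$ and $1$ in the strongly convex case, in units of $\nu^2/m$. For convex losses on a ball it lies between $0.30$ and $1$, in units of $R\nu$. The last upper bound is the standard guarantee for averaged $\mathtt{NoisyGD}$.

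A second question is the exact constant for $n\ll d$ at a fixed $\mu$, together with the shape of the transition when $n/d$ is constant.

Finally, Theorem 4.1 compares tradeoff curves at fixed Type I error. It does not cover $(\varepsilon,\delta)$-DP with $\delta\ll1/n$, because $n$ records cannot reproduce a Gaussian tail at that level.

## A Helper lemmas

**Lemma A.1.** Let $u_1,\dots,u_N$ be independent uniform unit vectors in $\mathbb R^k$, and define

$$\mathcal D=\sup_{\|v\|=1,\ s\in\mathbb R}\left|\frac1N\#\{i:\sqrt k\langle v,u_i\rangle>s\}-\Phi(-s)\right|.$$

Then $\mathbb E\mathcal D\le C(\sqrt{k/N}+1/k)$.

*Proof.* Half-spaces have VC dimension $k+1$. So the expected largest gap between their empirical and true probabilities is at most $C\sqrt{k/N}$ [Ver18, Theorem 8.3.23]. The law of $\sqrt k\langle v,u_1\rangle$ is within $C/k$ of $\mathcal N(0,1)$ in total variation [DF87]. ∎

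**Lemma A.2.** Let $x_{\mathcal K}$ minimize $F$ on $\mathcal K$. Calibrated $\mathtt{NoisyGD}$ satisfies

$$\mathbb E\|X_t-x_{\mathcal K}\|^2\le c^{2t}\|X_0-x_{\mathcal K}\|^2+\frac{\nu^2}{m^2},\qquad\operatorname{Var}\|X_t-x_{\mathcal K}\|\le\frac{\nu^2}{m^2d}.$$

If $c^t\|X_0-x_{\mathcal K}\|\le\nu/m$, then also $\mathbb E\|X_t-x_{\mathcal K}\|^4\le C\nu^4/m^4$.

*Proof.* The gradient step is $c$-Lipschitz, the projection is $1$-Lipschitz, and their composition fixes $x_{\mathcal K}$. Hence

$$\mathbb E\|X_{j+1}-x_{\mathcal K}\|^2\le c^2\,\mathbb E\|X_j-x_{\mathcal K}\|^2+d\eta^2\sigma^2.$$

Since $\eta^2\sigma^2/(1-c^2)=\nu^2/(m^2d)$, the first bound follows.

By the same contraction and Cauchy–Schwarz, $X_t$ is a Lipschitz function of the standard Gaussian vector $(Z_1,\dots,Z_t)/\sigma$, with constant $\eta\sigma/\sqrt{1-c^2}$. The Gaussian Poincaré inequality and Gaussian concentration give the other two bounds. ∎

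For an admissible family $\|\nabla F(0)\|\le L$, so the default initial distance is at most $L/m$.

The last lemma concerns the subsampled Gaussian mechanism under replacement of a record, a pair of laws also studied in [KJH20].

**Lemma A.3.** For every $\mu>0$ there are $a>0$, $q\in(0,1)$ and $\mu'<\mu$ such that

$$\theta(\mu):=\frac{\mu}{2a(1-q)}<1$$

and the laws $P_z=q\,\mathcal N(0,I)+(1-q)\,\mathcal N(z,I)$ satisfy $T(P_{z'},P_z)\ge G(\mu')$ whenever $\|z\|,\|z'\|\le a$. They can be chosen so that $\theta(\mu)\to1/2$ as $\mu\to\infty$.

*Proof.* Suppose that a test has mean $\Phi(t)$ under $\mathcal N(0,I)$. By the Neyman–Pearson lemma, its mean under $\mathcal N(z,I)$ lies between $\Phi(t-a)$ and $\Phi(t+a)$. So its mean under each $P_z$ lies between $\Phi(A_-)$ and $\Phi(A_+)$, where

$$A_\pm=\Phi^{-1}\big(q\Phi(t)+(1-q)\Phi(t\pm a)\big).$$

We may therefore take $\mu'=\sup_tD_t$, where $D_t=A_+-A_-$. Note that $D_t$ is even in $t$.

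*Case $\mu\ge16$.* Take $q=e^{-\mu/2}$ and $a=\mu-\sqrt\mu-1$. For $t\le0$ we have $A_+\le t+a$ and $\Phi(A_-)\ge q\Phi(t)\ge\Phi(t-\sqrt\mu)$. Thus $D_t\le\mu-1$. Here $\theta(\mu)<1$, and $\theta(\mu)\to1/2$ as $\mu\to\infty$.

*Case $\mu<16$.* Let $a\in[\mu/2,\mu]$. At $q=0$ we have $D_t=2a$. In general,

$$-\partial_qD_t=\frac{\Phi(t+a)-\Phi(t)}{\varphi(A_+)}+\frac{\Phi(t)-\Phi(t-a)}{\varphi(A_-)}>0.$$

As long as $D_t\ge2a-\delta$, each $A_\pm$ is within $\delta$ of $t\pm a$. Then $\varphi(A_\pm)\le e^{\delta(|t|+a)}\varphi(t\pm a)$, and so

$$-\partial_qD_t\ge2e^{-\delta(|t|+a)}\int_0^ae^{ay-y^2/2}\cosh(ty)\,dy\ge2a\Big(1+\frac{a^2}3\Big)e^{-\delta(|t|+a)}\frac{\sinh(at)}{at}.$$

The last step uses Chebyshev's integral inequality for two increasing functions, and then $e^x\ge1+x$.

As $\delta\to0$, the infimum of $e^{-\delta(|t|+a)}\sinh(at)/(at)$ over $t\in\mathbb R$ and $a\in[\mu/2,\mu]$ tends to $1$. Put $b=\mu^2/48$ and fix $\delta$ so small that the lower bound above is at least $2a(1+2b)$. Integrating in $q$ gives, for all $t$,

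$$D_t\le\max\{2a-\delta,\ 2a(1-(1+2b)q)\}.$$

Choose $q$ small enough that the second term is the larger, and let $2a=\mu/(1-(1+b)q)$. Then $\mu'<\mu$ and $\theta(\mu)=(1-(1+b)q)/(1-q)<1$. ∎

## B Deferred proofs for §3

*Proof of Theorem 3.1.* Let $i$ be uniform on $\{1,\dots,N\}$, and let $S^i$ be $S$ with $u_i$ replaced by $-u_i$. Write $w_S(x)=\Pi_V\nabla F_S(x)$, so that $w_{S^i}=w_S+\Delta u_i$. We test $S$ against $S^i$ using

$$\chi_{S,i}(x)=\mathbf 1\{-\sqrt k\,\langle w_S(x),u_i\rangle>s\|w_S(x)\|\}.$$

*Size.* Condition on $S$ and on $\mathcal A(S)$, and average over $i$. If $W\ne0$, the result is at most $\Phi(-s)+\mathcal D$, by the definition of $\mathcal D$ with $v=-W/\|W\|$. If $W=0$, it is zero. By Lemma A.1, the average size is at most $\Phi(-s)+\epsilon$.

*Power.* The map $(S,i)\mapsto(S^i,i)$ is an involution that preserves the law of $(S,i)$. Hence

$$\mathbb E\,\chi_{S,i}(\mathcal A(S^i))=\mathbb E\,\chi_{S^i,i}(\mathcal A(S))=\mathbb P\big(\sqrt k\,\langle W+\Delta u_i,u_i\rangle>s\|W+\Delta u_i\|\big).$$

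Since $s\|W+\Delta u_i\|\le s\|W\|+|s|\Delta$, this event occurs whenever

$$\sqrt k\,\langle W,u_i\rangle>s\|W\|-(\sqrt k-|s|)\Delta.$$

Condition on $S$ and $\mathcal A(S)$ again, and average over $i$. The average power is then at least

$$\mathbb E\,\Phi\big((\sqrt k-|s|)\Delta/\|W\|-s\big)-\epsilon.$$

Lemma 2.2 and the monotonicity of $f$ complete the proof. ∎

*Proof of Corollary 3.2.* Here $\epsilon\to0$.

(a) Fix $s$ with $\Phi(-s)<\alpha$. The left side in Theorem 3.1 is at least $\Phi(\mu-s)-o(1)$. For large $k$ it follows that

$$f_k(\alpha)\le f_k(\Phi(-s)+\epsilon)\le\Phi(s-\mu)+o(1).$$

Now let $s$ decrease to $\Phi^{-1}(1-\alpha)$.

(b) Let $p$ be the probability in question, and let $\mu_1=\mu/(1-\delta)$. For each fixed $s$, Theorem 3.1 gives $p\,\Phi(\mu_1-s)\le\Phi(\mu-s)+o(1)$. Since $\mu_1>\mu$, the ratio $\Phi(\mu-s)/\Phi(\mu_1-s)$ tends to $0$ as $s\to\infty$. Hence $p\to0$. ∎

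## C Deferred proofs for §4

### C.1 Noisy gradient descent

*Proof of Theorem 4.1.* Part (a) follows from Theorem 2.3, Lemma A.2 and Chebyshev's inequality.

For (b), take $V=\mathbb R^d$, $N=n$ and $f_0=\frac m2\|\cdot\|^2$ in (3.1). These losses lie in $\mathcal Q$, so $\|W\|=m\|\mathcal A(S)-x^*\|$. Apply Corollary 3.2(a). ∎

*Proof of Proposition 4.2.* Let $r_0=\nu/(m\kappa^{1/4})$ and $r_1=r_0/(1+\sqrt\kappa)$. Define $\psi$ by $\psi(0)=\psi'(0)=0$, with $\psi''=M$ on $[0,r_1)$ and $\psi''=m$ beyond $r_1$. Direct calculation gives

$$r_0\psi'(r_0)=\frac{\nu^2}m,\qquad\psi(r_0)=\frac{\sqrt\kappa}{1+\sqrt\kappa}\cdot\frac{\nu^2}m.$$

Let every loss equal $\psi(\|x\|)$. Its Hessian eigenvalues, $\psi''(r)$ and $\psi'(r)/r$, lie in $[m,M]$. The function $\psi(\|x\|)-\frac m2\|x\|^2$ is $(M-m)r_1$-Lipschitz, and $r_1\to0$. So this loss eventually lies in $\mathcal L$.

Let $X$ have the stationary law, which exists by contraction, and put $r=\|X\|$. Stationarity of $\mathbb E\|X\|^2$ gives

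$$\mathbb E\big[2r\psi'(r)-\eta\psi'(r)^2\big]=\eta d\sigma^2=(2-\eta m)\nu^2/m.$$

Using $\psi'(r)\ge mr$, and Lemma A.2 with $t\to\infty$, we obtain

$$\mathbb E[r\psi'(r)]\ge\frac{\nu^2}m,\qquad\mathbb Er^2\le\frac{\nu^2}{m^2},\qquad\operatorname{Var}r\le\frac{\nu^2}{m^2d}.\tag{C.1}$$

Put $\bar r=\mathbb Er$. We have $|r\psi'(r)-\bar r\psi'(\bar r)|\le M(r+\bar r)|r-\bar r|$, so (C.1) implies $\bar r\psi'(\bar r)\ge(1-o(1))\nu^2/m$. Since $\psi'$ is increasing, $\bar r\ge(1-o(1))r_0$. By Jensen's inequality, $\mathbb E\psi(r)\ge\psi(\bar r)\ge(1-o(1))\psi(r_0)$. ∎

### C.2 Persistent noise

*Proof of Theorem 4.3.* Note that $\epsilon\le1/2$.

*Privacy.* Imagine that $\hat x$ and $g=\nabla F(\hat x)+Z$ are also released. The first is $\epsilon\mu$-GDP. Given $\hat x$, the second is $\sqrt{1-2\epsilon^2}\,\mu$-GDP. Given both, Step 3 is $\mathtt{NoisyGD}$ for the losses

$$\tilde f_i(x)=f_i(x)+\langle g-\nabla f_i(\hat x),x\rangle,$$

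because their average is $F+\langle Z,\cdot\rangle$.

Each $\tilde f_i$ depends only on record $i$ and on $(\hat x,g)$. It is $m$-strongly convex and $M$-smooth. On $\mathcal K$ we have $\|\nabla\tilde f_i-g\|\le M\rho$, so these losses have gradient sensitivity $2M\rho$ there. By Theorem 2.3, Step 3 is $\epsilon\mu$-GDP. Composing the three steps gives $\mu$-GDP.

*Accuracy.* Let $x_Z$ and $x_{\mathcal K}$ minimize $F+\langle Z,\cdot\rangle$ on $\mathbb R^d$ and on $\mathcal K$, respectively. The value of $\nu$ for Step 1 is $\nu/\epsilon$, and for Step 3 it is $2\kappa\epsilon\nu$. Since $c^t\le\nu/L$, both runs meet the last hypothesis of Lemma A.2. Therefore

$$\mathbb E\|\hat x-x^*\|^4\le C\Big(\frac{\nu}{\epsilon m}\Big)^4,\qquad\mathbb E\|X-x_{\mathcal K}\|^2\le\frac{8\kappa^2\epsilon^2\nu^2}{m^2}.$$

Because $\|x_Z-x^*\|\le\|Z\|/m$, the first bound also holds for $\mathbb E\|\hat x-x_Z\|^4$.

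Compare the value of the perturbed objective at $x_{\mathcal K}$ with its value at the projection of $x_Z$ onto $\mathcal K$. Strong convexity and smoothness give

$$\|x_{\mathcal K}-x_Z\|^2\le\kappa\,(\|x_Z-\hat x\|-\rho)_+^2\le\kappa\,\|x_Z-\hat x\|^4/\rho^2.$$

The right side has expectation at most $C\kappa\nu^4/(\epsilon^8m^2L^2)=C\kappa\epsilon^2\nu^2/m^2$. The claim follows, since $\|\nabla F(X)+Z\|\le M\|X-x_Z\|$. ∎

*Proof of Theorem 4.4.* Here $\nu\to0$, so $\epsilon\to0$. Theorem 4.3 gives $\mathbb E\|\nabla F(X)\|^2\le(1+o(1))\nu^2$, and (2.1) gives the upper bound.

For the lower bound, use the random dataset from the proof of Theorem 4.1(b). On it the excess risk equals $\|W\|^2/(2m)$. Apply Corollary 3.2(b). ∎

*Proof of Theorem 4.5.* Let $S$ differ from $S^\circ$ in at most $N$ records. The two minimizers are within $LN/(mn)$ of each other, and the two Hessians differ by at most $MN/n$ at every point.

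Fix $x$ and put $g=\nabla F(x)$. By (2.1), the Hessian of $F$ is within $O(N/n+\|g\|)$ of $H$ on the segment from $x^*$ to $x$. It also lies between $mI$ and $MI$. Taylor's formula gives

$$F(x)-F(x^*)=\tfrac12g^\top H^{-1}g+O\big(\|g\|^2\min\{1,N/n+\|g\|\}\big),\tag{C.2}$$

with constants depending only on $m,M,L,\Lambda$. Note also that $\operatorname{tr}(H^{-1})\ge d/M$, so errors of size $o(\nu^2)$ are negligible.

*Upper bound.* By Theorem 4.3, $\nabla F(X)=-Z+e$ with $\mathbb E\|e\|^2=o(\nu^2)$. The main term of (C.2) therefore has expectation $(1+o(1))\Delta^2\operatorname{tr}(H^{-1})/(2\mu^2)$. The remainder has expectation $o(\nu^2)$, because $N/n\to0$ and $\|g\|^2\min\{1,\|g\|\}\le C(\|Z\|^3+\|e\|^2)$.

*Lower bound.* Let $h_1\le\dots\le h_d$ be the eigenvalues of $H$. Fix an integer $J$ and put $k=\lfloor d/J\rfloor$. For $j\le J$, let $V_j$ be spanned by the eigenvectors numbered $(j-1)k+1,\dots,jk$.

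For each $j$, replace a separate group of $\lfloor N/J\rfloor$ records of $S^\circ$ by random losses (3.1), with $V=V_j$ and $f_0=\frac m2\|\cdot\|^2$. Apply Corollary 3.2(b) to each group, conditionally on the others. With probability $1-o(1)$, the gradient $g$ at the output satisfies

$$g^\top H^{-1}g\ge\sum_{j\le J}\frac{\|\Pi_{V_j}g\|^2}{h_{jk}}\ge(1-\delta)^2\frac{\Delta^2}{\mu^2}\sum_{j\le J}\frac k{h_{jk}}.$$

The last sum is at least $\operatorname{tr}(H^{-1})-(k+J)/m\ge(1-\kappa/J-o(1))\operatorname{tr}(H^{-1})$.

If $\|g\|\le\sqrt\kappa\,\nu$, the remainder in (C.2) is $o(\nu^2)$. Otherwise the excess risk is at least $\|g\|^2/(2M)\ge\nu^2/(2m)$, which is at least the claimed value. Let $\delta\to0$ and $J\to\infty$. ∎

### C.3 Fewer records than parameters

*Proof of Theorem 4.6(a).* We combine reflection with Gaussian fingerprinting, in the style of [DSS+15, KLSU19].

Suppose that, along a subsequence, some $\mu$-GDP algorithm has residual $r=(1-\delta)\nu/(2\Phi(\mu/2))$ with $\delta\in(0,1)$ fixed. Restrict it to $\mathcal Q$ and identify each loss with its vector $z$. Extend the algorithm to arbitrary vectors by first projecting each onto the ball of radius $L/2$. It remains $\mu$-GDP.

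Fix a small $\epsilon>0$. Let $z_i=\zeta+u_i$, with independent $\zeta\sim\mathcal N(0,\tau^2I)$ and $u_i\sim\mathcal N(0,s^2I)$, where

$$d\tau^2=\epsilon L^2/4,\qquad ds^2=(1-2\epsilon)L^2/4.$$

Since $n\le d$, with probability $1-o(1)$ every $z_i$ and $u_i$ has norm at most $L/2$. Let $b$ be the mean of the $z_i$, let $X$ be the output, and put $w=mX-b$. Then $\mathbb P(\|w\|\le r)\to1$.

Let $\Pi$ project onto the ball of radius $r'=(1+\epsilon)r$. Draw a uniform index $i$ and an independent $\xi\sim\mathcal N(0,1)$, and put $b_0=b-u_i/n$. For an output $x$, define

$$v=\Pi(mx-b_0),\qquad Y=\frac1{r'}\Big(\frac{\langle v,u_i\rangle}s+\sqrt{r'^2-\|v\|^2}\;\xi\Big).$$

Let $\mathbb P_+,\mathbb P_0,\mathbb P_-$ refer to running the algorithm with record $i$ equal to $\zeta+u_i$, $\zeta$ and $\zeta-u_i$. These three datasets are pairwise adjacent. Under $\mathbb P_0$, the vector $v$ is independent of $u_i$, so $Y\sim\mathcal N(0,1)$. Reflecting $(u_i,\xi)$ shows that $Y$ under $\mathbb P_-$ has the law of $-Y$ under $\mathbb P_+$.

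*Accuracy makes $\mathbb E_+Y$ large.* We have $\mathbb E[b-\zeta\mid z_1,\dots,z_n]=\lambda b$, where $\lambda=(s^2/n)/(\tau^2+s^2/n)$. Averaging over $i$ gives

$$|\mathbb E_+\langle\Pi w,u_i\rangle|=\lambda\,|\mathbb E_+\langle\Pi w,b\rangle|\le\frac{r's^2\sqrt d}{n\tau}=o\Big(\frac{s^2d}n\Big),$$

because $r'\to0$ while $\tau\sqrt d$ is constant.

Under $\mathbb P_+$ we have $v=\Pi(w+u_i/n)$. Projections are monotone, so $\langle v-\Pi w,u_i\rangle\ge0$. This inner product equals $\|u_i\|^2/n$ when $\|w\|\le r$ and $\|u_i\|/n\le\epsilon r$, an event of probability $1-o(1)$. Therefore

$$\mathbb E_+Y\ge(1-o(1))\frac{sd}{nr'}=(1-o(1))\frac{\sqrt{1-2\epsilon}}{(1+\epsilon)(1-\delta)}\,\mu\Phi(\mu/2).\tag{C.3}$$

*Privacy makes $\mathbb E_+Y$ small.* Put $h(y)=\Phi^{-1}(\mathbb P_+(Y>y))$. By Lemma 2.2, comparison with $\mathbb P_0$ gives $h(y)\le\mu-y$. Comparison with $\mathbb P_-$ gives $\mathbb P_+(Y<-y)\ge\Phi(h(y)-\mu)$.

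Let $\omega(h)=\Phi(h)-\Phi(h-\mu)$. This function is symmetric about $\mu/2$, increases up to that point, and has integral $\mu$. Hence

$$\mathbb E_+Y\le\int_0^\infty\omega(h(y))\,dy\le\frac\mu2\,\omega(\mu/2)+\int_{-\infty}^{\mu/2}\omega(h)\,dh=\mu\Phi(\mu/2).$$

For small $\epsilon$ this contradicts (C.3). ∎

*Proof of Theorem 4.6(b).* Take $a,q,\mu'$ from Lemma A.3, and write $f_i=\frac m2\|\cdot\|^2+\ell_i$. Let $\xi_i$ be independent Bernoulli$(1-q)$ variables, and put $\sigma_0=L/(2na(1-q))$. Replace Step 2 of $\mathtt{PersistentGD}$ by

$$g=m\hat x+\frac1{n(1-q)}\sum_i\xi_i\nabla\ell_i(\hat x)+\mathcal N(0,\sigma_0^2I),\qquad Z=g-\nabla F(\hat x).$$

Condition on the coins of the unchanged records. Lemma A.3 then shows that releasing $g$ is $\mu'$-GDP. As in Theorem 4.3, the whole algorithm is $(\mu'^2+2\epsilon^2\mu^2)^{1/2}$-GDP. Since $\epsilon\to0$, this is eventually at most $\mu$.

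The Gaussian part of $Z$ has norm $(\theta(\mu)+o(1))\nu$ with probability $1-o(1)$. The sampling part is a sum of $n$ independent centered vectors of norm $O(1/n)$, so its fourth moment is $O(n^{-2})=o(\nu^4)$. The accuracy proof of Theorem 4.3 used only $\mathbb E\|Z\|^4=O(\nu^4)$, so it still applies. ∎

### C.4 Linear losses

*Proof of Theorem 4.7.* Let $\Gamma(\tau)=\tau-\tau^2/\sqrt{1+\tau^2}$ for $\tau\ge0$. Its derivative vanishes when $\tau^4+\tau^2=1$, and its maximum is $((\sqrt5-1)/2)^{5/2}$. Let $b$ be the mean of the $z_i$.

*Upper bound.* Output $X=R(b+Z)/\|b+Z\|$, where $Z\sim\mathcal N(0,(\nu^2/d)I)$. This is $\mu$-GDP. Write $\|b\|=\tau\nu$. In probability, $\|Z\|/\nu\to1$ and the component of $Z/\nu$ along $b$ tends to $0$. So the expected excess risk is $(\Gamma(\tau)+o(1))R\nu$, uniformly for $\tau\le10$. For $\tau>10$, the excess risk is at most $2R\|Z\|^2/\|b\|$, whose expectation is below $0.2R\nu$.

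*Lower bound.* Let $\tau$ maximize $\Gamma$, put $q=\tau/\sqrt{1+\tau^2}$, and fix a small $\delta>0$. Draw the $z_i$ uniformly from the sphere of radius $(1-\delta)L/2$. From a $\mu$-GDP optimizer we build an estimator $\hat b$ of $b$:

1. Release $y=b+\mathcal N(0,(\tau^2\nu^2/d)I)$.
2. If $\|y\|\le\delta L/2$, run the optimizer on the vectors $z_i-y$ to get $X$. Otherwise set $X=0$.
3. Return $\hat b=y+q\tau\nu X/R$.

The condition in the second step holds with probability $1-o(1)$. By composition, $\hat b$ is GDP with parameter $\mu\sqrt{1+\tau^{-2}}=\mu/q$. Apply Corollary 3.2(b) with $f_0=\frac12\|\cdot\|^2$ and sensitivity $(1-\delta)L$. With probability $1-o(1)$,

$$(1-2\delta)^2q^2\nu^2\le\|\hat b-b\|^2\le q^2\tau^2\nu^2+\|b-y\|^2-\frac{2q\tau\nu}R\langle X,b-y\rangle.$$

Also $\|b-y\|=(\tau+o(1))\nu$ with probability $1-o(1)$, and $\tau^2-q^2=q^2\tau^2$. Rearranging gives $\langle X,b-y\rangle\le(q\tau+O(\delta)+o(1))R\nu$.

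On the shifted dataset, the optimizer's excess risk is $R\|b-y\|-\langle X,b-y\rangle$. With probability $1-o(1)$, this is at least $(\Gamma(\tau)-O(\delta)-o(1))R\nu$. Let $\delta\to0$. ∎

## D Deferred proofs for §5

*Proof of Proposition 5.1.* Integration by parts gives $\mathbb E\langle\nabla F(X),X-x^*\rangle=d/\beta=\nu^2/m$. Put $p=\sqrt\kappa/(1+\sqrt\kappa)$.

For the upper bound, fix $x$ and let $\phi(s)=F(x^*+s(x-x^*))-F(x^*)$. Then $\phi''$ lies between $m\|x-x^*\|^2$ and $M\|x-x^*\|^2$ almost everywhere. Hence

$$\phi(1)-p\,\phi'(1)=\int_0^1(1-p-s)\phi''(s)\,ds\le\tfrac12\big(M(1-p)^2-mp^2\big)\|x-x^*\|^2=0.$$

Taking expectations bounds the excess risk by $p\nu^2/m$.

For the lower bound, use the dataset from Proposition 4.2 and put $r=\|X\|$. The identity above gives $\mathbb E[r\psi'(r)]=\nu^2/m$, and so $\mathbb Er^2\le\nu^2/m^2$. The Poincaré inequality for strongly log-concave laws gives $\operatorname{Var}r\le1/(\beta m)=\nu^2/(m^2d)$. Thus (C.1) holds, and the rest of that proof applies. ∎

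*Proof of Theorem 5.2.* Center the smallest enclosing ball at the origin, and put $\ell=\log(1/\gamma)$.

*Upper bound.* Let $U=F+\frac\lambda2\|\cdot\|^2$ and $\beta=\lambda\mu^2/\Delta^2$. Sample $X$ from the law proportional to $e^{-\beta U}$ on $\mathcal K$. By Theorem 2.4 this is $\mu$-GDP.

Let $x_0$ minimize $U$ on $\mathcal K$, and let $a\in(0,1)$. Convexity gives

$$U(x_0+a(x-x_0))-U(x_0)\le a\,(U(x)-U(x_0)).$$

A change of variables then yields $\mathbb E\,e^{(1-a)\beta(U(X)-U(x_0))}\le a^{-d}$. Take $a=1/\ell$ and apply Markov's inequality. With probability at least $1-\gamma$,

$$F(X)-\min_{\mathcal K}F\le U(X)-U(x_0)+\frac{\lambda R^2}2\le(1+o(1))\frac{\ell\Delta^2}{\lambda\mu^2}+\frac{\lambda R^2}2.$$

The choice $\lambda=\Delta\sqrt{2\ell}/(\mu R)$ gives the claimed value.

*Lower bound.* The center of the smallest enclosing ball is a convex combination of at most $d+1$ points $Rv_j\in\mathcal K$ with $\|v_j\|=1$. So the half-spaces $E_j=\{x:\langle v_j,x\rangle\le0\}$ cover $\mathbb R^d$.

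Fix $\delta\in(0,1)$ and let $k=\lfloor(1-\delta)\sqrt{2\ell}/\mu\rfloor$. Form a dataset with $k$ copies of each loss $\pm\frac L2\langle v_j,\cdot\rangle$, and zero losses otherwise. This is possible because $n\gg\sqrt\ell$. On this dataset, some $E_j$ contains the output with probability at least $1/(d+1)$.

Reflect the $k$ copies of $+\frac L2\langle v_j,\cdot\rangle$. The objective becomes $-k\Delta\langle v_j,\cdot\rangle$, so every point of $E_j$ has excess risk at least $k\Delta R$. By group privacy, the output now lies in $E_j$ with probability at least

$$\Phi\big(\Phi^{-1}(1/(d+1))-k\mu\big),$$

which exceeds $\gamma$ once $\gamma$ is small. Letting $\delta\to0$ completes the proof. ∎
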